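\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,hyperref}

\DeclareMathOperator{\supp}{support}
\DeclareMathOperator{\tight}{tight}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathbb L}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{LE}[theorem]{Lemma}
\newtheorem{CO}[theorem]{Corollary}
\newtheorem{RE}[theorem]{Remark}
\newtheorem{EG}[theorem]{Example}
\newtheorem{DE}[theorem]{Definition}

\title{Dyadic linear programming by rounding and correcting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{dyadic linear program} is a linear program whose variables must have finite binary expansions. Abdi, Cornu\'ejols, Guenin and Tun\c{c}el proved that such programs, and their analogues over other dense groups, can be solved in polynomial time, with a certificate for each outcome. We give a short proof of their theorem. We round a solution of the linear relaxation entry by entry, and repair the tight constraints with one matrix multiplication. When no repair is possible, a row of the same matrix certifies this. The only algorithms taken for granted are Gaussian elimination and a linear programming solver, which is called at most twice.
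\end{abstract}

\section{Introduction}

The \emph{dyadic} numbers are the fractions whose denominator is a power of two. They form a dense additive subgroup of $\R$. For such a subgroup $\cL$, an \emph{$\cL$-linear program} is a problem
\begin{equation}\label{llp}
\sup\{c^\top x: Ax\le b,\ x\in\cL^n\},
\end{equation}
where $A\in\Z^{m\times n}$, $b\in\Z^m$ and $c\in\Z^n$. It may be infeasible, be unbounded, have an optimal solution, or have a finite value that no solution attains.

The main theorem of Abdi, Cornu\'ejols, Guenin and Tun\c{c}el \cite[Section~3]{ACGT} says that the correct outcome can be found and certified in polynomial time, using a constant number of linear programs. It applies whenever $\cL$ has a membership oracle and contains all powers of $1/p$ for a given prime $p$. We reprove this theorem in the same generality and with the same certificates. The bounds on denominators and supports in Sections~4 and~5 of \cite{ACGT} are separate results, which we do not treat.

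To find a point of $\cL^n$ in a polyhedron, the algorithm of \cite{ACGT} parametrizes the affine hull. It uses the Hermite normal form \cite{KB} to compute a point of $\cL^n$ in the hull and an integral basis of directions. It then inscribes a ball by solving an auxiliary linear program, solves for the coordinates of the centre in that basis, and rounds these coordinates. Optimization takes up to three runs of this procedure and up to six linear programs. The underlying density argument comes from \cite{TDD}. Earlier, Brakensiek and Guruswami \cite[Section~4]{BG} followed a similar plan for feasibility over dense subrings such as $\Z[\sqrt2]$.

Why not simply round the entries of a feasible point? The difficulty is that the rounded vector $x$ violates the constraints $A_Jx=b_J$ that were tight. One can restore them by an orthogonal projection, as Peyrl and Parrilo \cite{PP} do to obtain exact rational certificates, but the projected point need not lie in $\cL^n$. Our observation is that a suitable oblique projection has no such defect. It is
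\[
x\ \longmapsto\ x+G(b_J-A_Jx),
\]
where $A_JGA_J=A_J$ and $GA_J$ is integral. If $Gb_J\in\cL^n$, this map preserves $\cL^n$. If not, a row of $G$ proves that $A_Jx=b_J$ has no solution in $\cL^n$. The basis of directions, the inscribed ball and the change of coordinates are no longer needed, and a short exchange argument computes $G$ without any normal form.

Several ingredients are borrowed. The certificates and the use of strict complementarity are those of \cite{ACGT}. Generalized inverses of this kind were used by Hurt and Waid \cite{HW} to describe the integral solutions of linear equations; see also \cite{BB}, and \cite[Theorem~1.3]{TDD} for a related inverse with dyadic entries. The exchange step is a variant of the generalized Euclidean algorithm of Klein and Reuter \cite{KR}. We prove everything that we use from these papers.

In Section~\ref{sec:found}, we construct $G$ and prove a rounding theorem. In Section~\ref{sec:alg}, we solve \eqref{llp} by applying that theorem to at most three points. Section~\ref{sec:concl} contains some closing remarks.

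\section{Foundational results}\label{sec:found}

Unless stated otherwise, $\cL$ is a subgroup of $(\R,+)$ that contains $p^{-k}$ for all integers $k\ge0$. The integer $p\ge2$ is part of the input and need not be prime. An oracle tells us whether a given rational number is in $\cL$, and each query counts as one step. For the dyadic numbers, the oracle just inspects the reduced denominator.

We write $\|M\|$ for the largest absolute value of an entry of a matrix $M$, and $M_J$ for the submatrix formed by the rows in $J$. For a solution $x$ of $Ax\le b$, let $\tight(x)\subseteq[m]$ index the inequalities that $x$ satisfies with equality.

\subsection{Obstructions}

\begin{DE}
Given a system $Ax\le b$ and a set $J\subseteq[m]$, an \emph{obstruction on $J$} is a vector $u\in\Q^m$ with $\supp(u)\subseteq J$, $A^\top u\in\Z^n$ and $b^\top u\notin\cL$.
\end{DE}

\begin{RE}\label{obs}
If there is an obstruction on $J$, then no $x\in\cL^n$ satisfies $A_Jx=b_J$.
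\end{RE}
\begin{proof}
Otherwise $b^\top u=(A^\top u)^\top x$ would be an integer combination of elements of $\cL$.
\end{proof}

\subsection{Rounding and correcting}

Obstructions are the only thing that can prevent us from rounding a feasible point while keeping its tight constraints tight.

\begin{theorem}\label{round}
Let $A\in\Z^{m\times n}$, $b\in\Q^m$ and $\bar x\in\Q^n$ satisfy $A\bar x\le b$, and let $J:=\tight(\bar x)$. In polynomial time, one can find either an obstruction on $J$, or a rational point $x\in\cL^n$ with $Ax\le b$ and $A_Jx=b_J$.
\end{theorem}

The proof rests on one lemma, in which $\cL$ plays no role.

\begin{LE}\label{inverse}
Given $A\in\Z^{m\times n}$, one can find in polynomial time a matrix $G\in\Q^{n\times m}$ such that $AGA=A$ and $GA$ is integral.
\end{LE}
\begin{proof}
Let $r$ be the rank of $A$. If $r=0$, take $G=\0$. Otherwise we maintain a matrix $T\in\Z^{n\times r}$ such that $B:=AT$ has rank $r$. At the start, the columns of $T$ are unit vectors that select $r$ independent columns of $A$. Put
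\[
B^+:=(B^\top B)^{-1}B^\top\qquad\text{and}\qquad W:=B^+A.
\]
The columns of $B$ form a basis of the column space of $A$, so $BW=A$. If $W$ is integral, return $G:=TB^+$. Then $GA=TW$ is integral and $AGA=BW=A$.

If not, some column $w=We_j$ has an entry $w_i\notin\Z$. Round each entry of $w$ to a nearest integer to obtain $v\in\Z^r$, replace column $i$ of $T$ by $e_j-Tv$, and repeat.

This exchange turns column $i$ of $B$ into $Ae_j-Bv=B(w-v)$. In other words, it multiplies $B$ on the right by the identity matrix with column $i$ replaced by $w-v$. That matrix has determinant $w_i-v_i$, and $0<|w_i-v_i|\le\frac12$. So $B$ keeps rank $r$, and the positive integer $\det(B^\top B)$ shrinks by a factor of at least $4$. Initially it is at most $(m\|A\|^2)^r$, by Hadamard's inequality. Hence there are at most $s:=r\log_2(\sqrt m\,\|A\|)$ exchanges.

It remains to bound the sizes of the numbers. As $\|w-v\|\le\frac12$, an exchange multiplies $\|B\|$ by at most $r$, so $\|B\|\le r^s\|A\|$ throughout. Since $B^+$, $W$ and $v$ are computed from $A$ and the current $B$ alone, their sizes are bounded by a fixed polynomial in the size of $A$. In particular $\sum_k|v_k|\le V$ in every exchange, for some $V$ of polynomial size. An exchange therefore multiplies $\|T\|$ by at most $1+V$, so $\|T\|\le(1+V)^s$ throughout, and $T$ has polynomial size too.
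\end{proof}

\begin{proof}[Proof of Theorem~\ref{round}]
Apply Lemma~\ref{inverse} to $A_J$ to get $G$. (If $J=\emptyset$, the products involving $G$ below are zero.) If an entry of $Gb_J$ is not in $\cL$, then the corresponding row of $G$, extended by zeros outside $J$, is an obstruction on $J$. So suppose that $Gb_J\in\cL^n$, and define
\begin{equation}\label{phi}
\varphi(x):=x+G(b_J-A_Jx)=\bar x+Q(x-\bar x),\qquad\text{where } Q:=I-GA_J.
\end{equation}
The two expressions agree because $b_J=A_J\bar x$. The first shows that $\varphi$ maps $\cL^n$ into $\cL^n$, since $GA_J$ is integral. The second shows that $A_J\varphi(x)=b_J$ for all $x$, since $A_JQ=\0$.

Let $\sigma$ be the smallest positive entry of $b-A\bar x$, or $1$ if there is none. Let $N$ be the first of $1,p,p^2,\ldots$ with $N\ge n\|AQ\|/\sigma$; it has polynomial size. Round entry by entry to get $\tilde x:=\lfloor N\bar x\rfloor/N\in\cL^n$, and return $x:=\varphi(\tilde x)$. Then $x$ is rational, $x\in\cL^n$ and $A_Jx=b_J$. The inequalities outside $J$ hold as well, because
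\[
\|Ax-A\bar x\|=\|AQ(\tilde x-\bar x)\|\le n\|AQ\|/N\le\sigma.\qedhere
\]
\end{proof}

\begin{EG}
We seek a dyadic solution of $3x_1+5x_2=1$, $x\ge\0$, starting from $\bar x=(\frac16,\frac1{10})$. For the row $(3~~5)$ we may take $G=(2,-1)^\top$. Rounding with $N=256$ gives $\tilde x=(\frac{42}{256},\frac{25}{256})$, which falls short of the equation by $\frac5{256}$. Adding $\frac{5}{256}G$ gives the solution $(\frac{13}{64},\frac5{64})$.
\end{EG}

The map $\varphi$ also explains the two principles on which \cite{ACGT} is built, the theorem of the alternatives and density in affine spaces. We record this for comparison; it is not used later.

\begin{CO}[cf.\ {\cite[Theorems 2.4 and 2.7]{ACGT}}]
Let $\cL$ be any subgroup of $\R$, let $A\in\Z^{m\times n}$ and $b\in\R^m$, and suppose that $H:=\{x:Ax=b\}$ is nonempty. Then $H$ meets $\cL^n$ if and only if there is no obstruction on $[m]$. In that case, if $\cL$ is dense in $\R$, then $H\cap\cL^n$ is dense in $H$.
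\end{CO}
\begin{proof}
Necessity is Remark~\ref{obs}. If there is no obstruction, then for $J=[m]$ and any $\bar x\in H$, the map \eqref{phi} sends $\cL^n$ into $H\cap\cL^n$, as above. It is continuous and fixes each point of $H$, which gives the last statement.
\end{proof}

\section{The algorithm: feasibility and optimization}\label{sec:alg}

Let $P:=\{x\in\R^n:Ax\le b\}$. We use the same linear programming subroutine as \cite{ACGT}, where it is called Algorithm~D.

\medskip\noindent{\bf Algorithm LP.}\\
Given $A,b,c$, it runs in polynomial time and returns rational vectors of one of three kinds:
(i) $y\ge\0$ with $A^\top y=\0$ and $b^\top y<0$;
(ii) $x\in P$ and $d\in\Z^n$ with $Ad\le\0$ and $c^\top d>0$;
(iii) a \emph{strictly complementary pair}, that is, $x\in P$ and $y\ge\0$ with $A^\top y=c$ and $\supp(y)=\tight(x)$.
\medskip

Such an algorithm is standard \cite{Khachiyan,MY}.\footnote{Any polynomial algorithm for linear inequalities will do. If the primal and the dual are both feasible, then a strictly complementary pair exists \cite{GT}. To find one, homogenize as in \cite{FRT}: solve $Ax\le\theta b$, $A^\top y=\theta c$, $y\ge\0$, $c^\top x=b^\top y$, $y+\theta b-Ax\ge\1$, $\theta\ge1$, and divide by $\theta$.}

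\subsection{Solving $\cL$-linear programs}

We can now state and prove the theorem of Abdi, Cornu\'ejols, Guenin and Tun\c{c}el.

\begin{theorem}[\cite{ACGT}]\label{main}
Given integral $A,b,c$ and a rational $\epsilon>0$, one can find in polynomial time, with at most two calls to Algorithm LP, a true statement from the following list, together with the rational vectors that it names.
\begin{enumerate}[\;\;(a)]
\item {\bf $P$ is empty.} There is $y\ge\0$ with $A^\top y=\0$ and $b^\top y<0$.
\item {\bf $P$ is nonempty, but \eqref{llp} is infeasible.} There are $y\ge\0$ with $A^\top y=\0$ and $b^\top y=0$, and an obstruction $u$ on $\supp(y)$.
\item {\bf \eqref{llp} is unbounded.} There are $x\in P\cap\cL^n$ and $d\in\Z^n$ with $Ad\le\0$ and $c^\top d>0$.
\item {\bf \eqref{llp} has an optimal solution $x$.} There is $y\ge\0$ with $A^\top y=c$ and $c^\top x=b^\top y$.
\item {\bf \eqref{llp} has a finite value $\tau$ that is not attained.} There are $x^*\in P$ and $y\ge\0$ with $A^\top y=c$ and $c^\top x^*=b^\top y=\tau$, an obstruction $u$ on $\supp(y)$, and $x\in P\cap\cL^n$ with $c^\top x\ge\tau-\epsilon$.
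\end{enumerate}
\end{theorem}
\begin{proof}
For $x\in P$ and $y\ge\0$, every term of the sum $y^\top(b-Ax)$ is nonnegative. Thus
\begin{equation}\label{cs}
(A^\top y)^\top x\le b^\top y,\quad\text{with equality if and only if }\supp(y)\subseteq\tight(x).
\end{equation}

\medskip\noindent{\em {\bf Step 1}: Round a feasible point.}
\medskip

\noindent
Run Algorithm LP with objective $\0$. In case (i), report (a). Otherwise we get a strictly complementary pair $x^\circ,y^\circ$, where $A^\top y^\circ=\0$ and, by \eqref{cs}, $b^\top y^\circ=0$. Apply Theorem~\ref{round} to $x^\circ$. Suppose it returns an obstruction on $\tight(x^\circ)=\supp(y^\circ)$. By \eqref{cs}, every point of $P$ is tight on this set, so $P\cap\cL^n=\emptyset$ by Remark~\ref{obs}, and we report (b). Otherwise it returns a rational point $z\in P\cap\cL^n$.

\medskip\noindent{\em {\bf Step 2}: Round an optimal point.}
\medskip

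\noindent
Run Algorithm LP with objective $c$. In case (ii), the points $z+kd$ for $k=1,2,\ldots$ lie in $P\cap\cL^n$ and have unbounded objective values, so we report (c) with $z$ and $d$. Otherwise we get a strictly complementary pair $x^*,y^*$. Put $\tau:=b^\top y^*$. By \eqref{cs}, each $x\in P$ has $c^\top x\le\tau$, with equality exactly when $x$ is tight on $\supp(y^*)=\tight(x^*)$. Apply Theorem~\ref{round} to $x^*$. If it returns a point, that point has value $\tau$, and we report (d). Otherwise it returns an obstruction $u$ on $\supp(y^*)$, and by Remark~\ref{obs} no point of $P\cap\cL^n$ has value $\tau$.

\medskip\noindent{\em {\bf Step 3}: Round a point in between.}
\medskip

\noindent
Let $\gamma:=\tau-c^\top z\ge0$, let $t:=\epsilon/(\epsilon+\gamma)\in(0,1]$, and let $\bar x:=(1-t)x^*+tz\in P$. Then $c^\top\bar x=\tau-t\gamma>\tau-\epsilon$. Apply Theorem~\ref{round} to $\bar x$ and the system
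\[
Ax\le b,\qquad -c^\top x\le\epsilon-\tau .
\]
The last inequality is not tight at $\bar x$. Any other inequality that is tight at $\bar x$ is also tight at $z$, because $x^*,z\in P$ and $t>0$. As $z\in\cL^n$, Remark~\ref{obs} rules out an obstruction. So we obtain $x\in P\cap\cL^n$ with $c^\top x\ge\tau-\epsilon$. This argument works for every rational $\epsilon>0$, so the value of \eqref{llp} is $\tau$, and by Step~2 it is not attained. Report (e) with $x^*,y^*,u$ and $x$.

\medskip
We made at most two calls to Algorithm LP and three to Theorem~\ref{round}, each on data of polynomial size. Hence the running time and the size of the output are polynomial.
\end{proof}

\subsection{Comparison with linear programming}

Both calls to Algorithm LP use the original constraints. Apart from these calls and routine matrix arithmetic, the only cost is Lemma~\ref{inverse}. We chose its proof for brevity, but any Hermite normal form algorithm can take its place, so nothing is lost in speed relative to \cite{ACGT}. Indeed, let $A'$ be a maximal set of independent rows of $A$, and let $A'U=(B~~\0)$ with $U$ unimodular and $B$ nonsingular of order $r$. Let $T$ consist of the first $r$ columns of $U$, and let $G$ be $TB^{-1}$ with zero columns added for the other rows of $A$. Then $GA=(T~~\0)U^{-1}$ is integral, and $A'GA=A'$, whence $AGA=A$.

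It is also shown in \cite{ACGT} that one call to an $\cL$-linear programming solver suffices to find a rational point of $P$, if there is one. Here is a shorter argument. By clearing denominators, $P$ is nonempty if and only if the system $Ax\le\theta b$, $\theta\ge1$ has an integral solution. In that case, as $\Z\subseteq\cL$, the solver with objective $\0$ returns a rational solution $(x,\theta)$, and $x/\theta\in P$. Otherwise the system has no real solution, and the solver reports this.

\section{Concluding remarks}\label{sec:concl}

In the proof of Theorem~\ref{main}, the integer $p$ serves only to produce a vector $\tilde x\in\cL^n$ close to $\bar x$. The theorem therefore holds for every subgroup $\cL$ that has a membership oracle and a polynomial routine which, given rationals $\alpha$ and $\delta>0$, finds an element of $\cL\cap\Q$ within $\delta$ of $\alpha$.

The precision $N$ has polynomial size, but we have not tried to make it small, and we do not claim that it meets the bound of \cite[Section~4]{ACGT}. It depends on $G$ only through $\|AQ\|$. It would be interesting to know how small this quantity can be made in polynomial time.

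\end{document}
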